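# Beyond Rademacher: Provably Optimal Finite Alphabets for Random Binary Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A G-Net is converted into a binary neural network by passing its weights and inputs through a map $x\mapsto\operatorname{sign}(Gx)$. When $G$ is Gaussian, Grothendieck's identity makes each converted inner product unbiased. Aghasi, Marshall, Pourmand and Whiting showed that a Rademacher matrix, which is cheaper in hardware, has bias $O(p^{-1/2})$ on spread-out vectors in $\mathbb R^p$. We determine how far this can be improved. Among matrices of any height whose rows take at most $k$ distinct values, the smallest worst-case bias is $\Theta_k(p^{-(k-1)/2})$. If the values must be integers of magnitude at most $M$, it is $\Theta_k(p^{-(k-1)/2}+M^{-1}p^{-1/2})$. We also characterize the centered i.i.d. laws that attain the optimal rate. The improvement matters: there is an almost orthogonal layer whose Rademacher conversion reverses the sign of every output as the hyperdimension grows. Drawing the entries from $\{1,\varphi,-\varphi^2\}$, with $\varphi$ the golden ratio, removes this failure.

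## 1 Introduction

Hyperdimensional computing represents data by long binary vectors and processes them with simple hardware operations. G-Nets [1] connect this paradigm to deep learning. Given a unit input $x\in\mathbb R^p$ and a matrix $W\in\mathbb R^{n\times p}$ with unit rows, a basic G-Net layer and its binary embedding compute

$$y=\tfrac2\pi\arcsin(Wx),\qquad \tilde y=\operatorname{sign}(WG^\top)\operatorname{sign}(Gx),\tag{1}$$

possibly followed by a ReLU or a sign-type activation. The matrix $G\in\mathbb R^{N\times p}$ has height $N$, called the hyperdimension. For Gaussian $G$, Grothendieck's identity gives $\tilde y/N\to y$.

A Gaussian matrix brings back the floating-point work that the conversion is meant to remove. Section 5 of [1] therefore substitutes a Rademacher matrix. This introduces a bias that does not decrease with $N$. For spread-out vectors it is bounded there by $O(p^{-1/2})$ per neuron and $O(\sqrt{n/p})$ per layer, and a better understanding of these embeddings is left as a research direction.

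The layer bound is negligible when $\|y\|_2$ is of order $\sqrt n$. However, well-conditioned layers, including the random layers of [1, Theorem 4.4], have $\|y\|_2\le\|W\|_{\rm op}=O(\sqrt{n/p})$. For them the bound is as large as the output. We ask whether this loss really occurs, and how much of it can be avoided by a matrix that still has only a few distinct entries.

We answer both questions with matching bounds. The lower bound holds for every matrix, with no independence assumption. The upper bound is a higher-order version of the approximate Grothendieck identity of [1]. It builds on the known fact that irrational atoms accelerate the central limit theorem [4, 6, 7]. In particular, the exponent $(k-1)/2$ appears for one-dimensional i.i.d. sums in work of Dolgopyat and Fernando [7]. Our problem needs a two-dimensional estimate that is uniform over all weights and has no logarithmic loss. Appendix A gives a detailed comparison.

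Section 2 poses the problem and states the main theorem. Section 3 explains the obstruction and gives the Rademacher example. Section 4 constructs and characterizes optimal alphabets, and Section 5 discusses cost and limitations. All proofs are in the Appendix.

**Notations.** Scalar functions act entrywise, and $\operatorname{sign}(0)=0$. For $\alpha\in\mathbb R^d$, $\|\alpha\|_{\mathbb T}$ is the $\ell_\infty$ distance from $\alpha$ to $\mathbb Z^d$. The vector $\alpha$ is *badly approximable* if $\inf_{q\ge1}q^{1/d}\|q\alpha\|_{\mathbb T}>0$, where $q$ ranges over integers. We write $|\cdot|$ for the Euclidean norm in $\mathbb R^2$ and set $1/\infty=0$. Positive constants $c,C$ may change from line to line and never depend on $p$, $N$ or $M$.

## 2 Finite-Alphabet Embedding Problem

Non-Gaussian sign measurements need a spread-out hypothesis [3]. We use the hypotheses of [1, Corollary 5.1], with fixed constants for definiteness.

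**Definition 2.1.** Unit vectors $u,v\in\mathbb R^p$ form an *admissible pair* if $\|u\|_\infty,\|v\|_\infty\le3p^{-1/2}$ and $|u^\top v|\le1/2$. For a random vector $g\in\mathbb R^p$, put

$$K(u,v)=\mathbb E\big[\operatorname{sign}(g^\top u)\operatorname{sign}(g^\top v)\big],\qquad \operatorname{bias}(u,v)=K(u,v)-\tfrac2\pi\arcsin(u^\top v).$$

Let $\Delta(g)$ be the supremum of $|\operatorname{bias}(u,v)|$ over admissible pairs. For a fixed matrix $G$, define $\Delta(G)$ by taking $g$ to be a uniformly random row.

Thus $\Delta(G)$ is the worst error of one coordinate of $\tilde y/N$ in (1).

Let $\Delta^*(p,k,M)$ be the infimum of $\Delta(G)$ over all heights $N$ and all matrices with integer entries in $[-M,M]$ and at most $k$ distinct entries in each row. When $M=\infty$, arbitrary real entries are allowed. Different rows may use different alphabets.

**Theorem 2.1.** *For each $k\ge2$ there are $c_k,C_k,p_k>0$ such that, for all $p\ge p_k$ and $1\le M\le\infty$,*

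$$c_k\left(p^{-\frac{k-1}2}+\frac1{M\sqrt p}\right)\le\Delta^*(p,k,M)\le C_k\left(p^{-\frac{k-1}2}+\frac1{M\sqrt p}\right).$$

Each additional real letter gains a factor of $\sqrt p$. For a fixed budget of $b$ bits per entry, reading the bits as an integer leaves a bias of order at least $2^{-b}p^{-1/2}$. Reading them as an index into a suitable table gives order $p^{-(2^b-1)/2}$. The familiar alphabet $\{-1,0,1\}$ of [2] has the same exponent as the Rademacher alphabet, under any distribution of rows.

## 3 Main Idea of the Lower Bound

A row with few distinct entries is exactly orthogonal to many spread-out vectors. At such a vector $K$ jumps, while the arcsine is continuous.

**Lemma 3.1.** *If $p\ge5$ and $u$ is a unit vector with $\|u\|_\infty\le2p^{-1/2}$, then $\Delta(g)\ge\mathbb P\{g^\top u=0,\ g\ne0\}$.*

Averaging over $u$ shows that no design of the matrix avoids these ties.

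**Proposition 3.1.** *Let $p\ge5$. Suppose that $g$ almost surely has at most $k$ distinct entries and, if $M<\infty$, that these are integers in $[-M,M]$. Then*

$$\Delta(g)\ge\tfrac1{24}\max\left\{(3\sqrt p)^{1-k},\ (3M\sqrt p)^{-1}\right\}-e^{-p/96}.$$

For Rademacher rows, the ties can outweigh the signal in all neurons of a layer at once.

**Theorem 3.1.** *For $p=4^m$ with $m\ge2$, there are a unit vector $x$ and a matrix $W\in\mathbb R^{p\times p}$ with the following properties. Every pair $(w_i,x)$ formed with a row of $W$ is admissible, all singular values of $W$ are $1+O(p^{-1/2})$, and all entries of $y$ in (1) are positive. For Rademacher $G$, almost surely*

$$\lim_{N\to\infty}\frac{\tilde y}N=\lambda_p\,y,\qquad\text{where}\qquad\lim_{p\to\infty}\lambda_p=1-\sqrt{\pi/2}<0.$$

For large $p$ and $N$, this embedded layer outputs zero after a ReLU, and gets every bit wrong after a sign activation. The example satisfies the hypotheses of [1, Proposition 5.1], so the term $\sqrt{n/p}$ there is sharp. It also shows that the margin of order $p^{-1/2}$ assumed in [1, Proposition 5.2] is needed to preserve signs.

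## 4 Diophantine Embedding

To make ties and near-ties rare, we choose letters that are far from every arithmetic progression.

Consider a law with $k\ge3$ atoms $z_0,\dots,z_{k-1}$ and mean zero. Scaling does not affect $K$, so we normalize the variance to one. Put $d=k-2$ and

$$\alpha=\left(\frac{z_j-z_0}{z_1-z_0}\right)_{j=2}^{k-1}\in\mathbb R^d.$$

Let $s$ be the first order at which the moments differ from those of $\mathcal N(0,1)$, and let $t$ be the first even order at which they differ. Then $3\le s\le t\le4k$, since the even polynomial $\prod_j(z^2-z_j^2)^2$ vanishes on the atoms and has positive Gaussian mean.

**Definition 4.1.** The law is *balanced* if $t\ge k+1$ and $2s\ge k+3$. For $\gamma>0$ and $1\le M\le\infty$, it is *$(\gamma,M)$-Diophantine* if every atom has mass at least $\gamma$, $|z_1-z_0|\ge\gamma$, and

$$\|q\alpha\|_{\mathbb T}\ge\gamma q^{-1/d}\qquad\text{for all integers }1\le q\le M.$$

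Given unit vectors $u,v$, take an orthonormal basis $w,w'$ of a plane containing them, and define

$$L_m=\sum_{j=1}^p\big(w_j^2+w_j'^2\big)^{m/2}.$$

Theorem 5.1 of [1] states that $|\operatorname{bias}(u,v)|\le264L_3$ for Rademacher entries. With $k$ letters we can replace $L_3$ by $L_{k+1}$.

**Theorem 4.1 (Higher-order approximate Grothendieck identity).** *Let $g$ have i.i.d. entries with a $(\gamma,M)$-Diophantine law. For all unit vectors $u,v$,*

$$|\operatorname{bias}(u,v)|\le C\left(L_t+L_s^2+L_{k+1}+L_3/M\right),$$

*where $C$ depends only on $k$ and $\gamma$. If the law is balanced, the bound reduces to $C(L_{k+1}+L_3/M)$.*

Every centered law on three letters is balanced, which gives simple explicit examples.

**Corollary 4.1.** *Let $\varphi=(1+\sqrt5)/2$ and let $F_j$ be the Fibonacci numbers. There is an absolute constant $C$ such that, for all unit vectors $u,v$:*

- *i.i.d. entries uniform on $\{1,\varphi,-\varphi^2\}$ give $|\operatorname{bias}(u,v)|\le CL_4$;*
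- *i.i.d. entries uniform on $\{F_j,F_{j+1},-F_{j+2}\}$, with $j\ge7$, give $|\operatorname{bias}(u,v)|\le C(L_4+L_3/F_j)$.*

In particular, three integers of size about $\sqrt p$ give $\Delta(g)=O(1/p)$. For larger alphabets we perturb a Gaussian quadrature rule.

**Proposition 4.1.** *For each $k\ge3$ there are $\gamma,c,M_0>0$ with the following properties. There is a balanced $(\gamma,\infty)$-Diophantine law on $k$ letters. For every finite $M\ge M_0$, there is a balanced $(\gamma,cM)$-Diophantine law on $k$ letters which, after scaling, are integers in $[-M,M]$.*

Both conditions of Definition 4.1 are necessary for the optimal rate.

**Theorem 4.2.** *Fix a centered law with exactly $k\ge3$ atoms, and let $g^{(p)}\in\mathbb R^p$ have i.i.d. entries with this law. Then $\Delta(g^{(p)})=O(p^{-(k-1)/2})$ as $p\to\infty$ if and only if the law is balanced and $\alpha$ is badly approximable.*

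Badly approximable vectors form a Lebesgue null set [15]. A generic alphabet therefore misses the optimal rate, however its probabilities are chosen to center it.

### 4.1 Layer Consistency

The improved identity transfers directly to a layer.

**Proposition 4.2.** *Let the rows of $G$ be independent copies of $g$, let every pair $(w_i,x)$ be admissible, and let $\kappa>0$. With probability at least $1-e^{-\kappa}$,*

$$\left\|\tilde y/N-y\right\|_2\le\sqrt{2n(\kappa+\log2n)/N}+\sqrt n\,\Delta(g),$$

*and the same holds after a ReLU. If also $\ell=\min_i|w_i^\top x|>\pi\Delta(g)$ and $N>2\pi^2(\kappa+\log 2n)/\ell^2$, then $\operatorname{sign}(\tilde y)=\operatorname{sign}(Wx)$ on the same event.*

With an optimal real alphabet, the term $\sqrt{n/p}$ of [1] becomes $\sqrt{n/p^{k-1}}$. When $\|y\|_2$ is of order $\sqrt{n/p}$, as in Theorem 3.1, the relative bias is $O(p^{-(k-2)/2})$. Three letters already make it vanish.

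## 5 Concluding Discussion

**Computational cost.** The embedded weights $\operatorname{sign}(WG^\top)$ remain binary. Each entry of $G$ takes $\lceil\log_2k\rceil$ bits. Applying a row requires summing the input coordinates assigned to each letter, followed by $k$ multiplications. On binary inputs these partial sums are masked popcounts.

**Limitations.** Our bounds concern the worst admissible pair. They do not conflict with the good performance of Rademacher embeddings on the trained networks of [1], and we report no experiments. The constants depend on $k$ and are not optimized. The lower bound concerns the rule (1), in which weights and inputs pass through the same sign map. Schemes with dithered thresholds or retrained binary weights are outside its scope.

# Appendix

## A An Overview of Normal Approximation for Discrete Sums

Comparing two spread-out halfspaces with their Gaussian counterparts through a two-dimensional Berry–Esseen theorem is a standard method in Boolean analysis [11]. The proof in [1] uses Raič's theorem for convex sets [13]. Recent refinements of that theorem [10, 16] also apply to Rademacher sums, so they cannot improve the exponent $1/2$.

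Faster rates need arithmetic information. Klartag and Sodin [9] obtain them for suitably chosen weights, whereas our weights are arbitrary. Angst and Poly [4] derive Edgeworth expansions under a weak Cramér condition that covers many discrete laws.

The closest results concern one-dimensional sums with equal weights. Bobkov [6] relates the rate to Diophantine properties of the atoms, in both directions and up to logarithms. For example, he obtains $O(\sqrt{\log p}/p)$ for the atoms $\pm1\pm\alpha$ with $\alpha$ badly approximable. Dolgopyat and Fernando [7] show that, with $k$ atoms, the error of the Edgeworth expansion is typically of order $p^{-(k-1)/2}$.

Lemma D.3(a) below is essentially in [6]. Our use of the Brascamp–Lieb inequality on a product of characteristic functions follows Ball [5] and Rudelson and Vershynin [14], and extends Halász's use of Hölder's inequality [8]. We combine it with a count of the peaks of the characteristic function and a flux estimate. This gives the Lyapunov ratio $L_{k+1}$ without logarithms, which Theorems 2.1 and 4.2 both require.

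## B Proof of Theorem 2.1

The lower bound follows from Proposition 3.1 for large $p$.

For an admissible pair, take $w=u$ and obtain $w'$ from $v$ by Gram–Schmidt. Then $\|w'\|_\infty\le3\sqrt3\,p^{-1/2}$, so $w_j^2+w_j'^2\le36/p$. Since $L_2=2$, we get $L_m\le2(6/\sqrt p)^{m-2}$.

If $k\ge3$ and $M_0\le M\le\infty$, Theorem 4.1 and Proposition 4.1 now give a random row $g$ with the required $\Delta(g)$. If $k=2$ or $M<M_0$, a Rademacher row suffices, by the bound $264L_3$ of [1].

In each case the law of $g$ has finite support. It is therefore a limit, in total variation, of the row distributions of finite matrices over the same alphabet. Hence $\Delta^*\le\Delta(g)$. ∎

## C Proofs of the Results in Section 3

### C.1 Proof of Lemma 3.1

The unit vectors $v$ with $\|v\|_\infty<3p^{-1/2}$ and $|u^\top v|<1/2$ form an open subset of the sphere. It is nonempty, because a normalized random sign vector has $\mathbb E(u^\top v)^2=1/p<1/4$. By Fubini's theorem, it contains a $v$ with $\mathbb P\{g^\top v=0,\ g\neq0\}=0$.

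Let $u_\pm$ be the normalization of $u\pm\varepsilon v$. For small $\varepsilon>0$, both pairs $(u_\pm,v)$ are admissible. As $\varepsilon\to0$, dominated convergence gives

$$K(u_+,v)-K(u_-,v)\to2\,\mathbb P\{g^\top u=0,\ g\ne0\}.$$

The difference of the two arcsine terms tends to zero, so this limit is at most $2\Delta(g)$. ∎

### C.2 Proof of Proposition 3.1

If $\mathbb P\{g\ne0\}<1/6$, then $|K|<1/6$. An admissible pair with $u^\top v=1/2$ then gives $\Delta(g)\ge1/6$, which suffices. So assume $\mathbb P\{g\ne0\}\ge1/6$.

Let $n=\lfloor p/2\rfloor$. Form a random set $S$ by choosing one element from each pair $\{2j-1,2j\}$, $j\le n$, independently and uniformly. Fix a realization of $g$ and put $X_S=\sum_{j\in S}g_j$.

Since $|S|=n$, the value $X_S$ is determined by the numbers of occurrences in $S$ of $k-1$ of the letters. Each pair contributes variance $1/4$ to at most two of these counts, so their total variance is at most $n/2$. By Markov's inequality, with probability at least $1/2$ every count is within $\sqrt n$ of its mean. On this event $X_S$ takes at most $(3\sqrt p)^{k-1}$ values.

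If $M<\infty$, then $X_S$ is also an integer with variance at most $nM^2$. By Chebyshev's inequality, it lies with probability at least $1/2$ in a set of at most $3M\sqrt p$ values.

Let $T$ be an independent copy of $S$, and put $U=\mathbf 1_S-\mathbf 1_T$. By Cauchy–Schwarz,

$$\mathbb P_U\{g^\top U=0\}=\sum_a\mathbb P\{X_S=a\}^2\ge\beta:=\tfrac14\max\{(3\sqrt p)^{1-k},(3M\sqrt p)^{-1}\}.$$

The number of nonzero entries of $U$ is twice a $\mathrm{Bin}(n,1/2)$ variable. Since $n\ge p/3$, Hoeffding's inequality shows that it is below $p/4$ with probability at most $e^{-p/96}$.

Averaging over $g$, we find a fixed $U\in\{-1,0,1\}^p$ with at least $p/4$ nonzero entries and

$$\mathbb P\{g^\top U=0,\ g\neq0\}\ge(\beta-e^{-p/96})/6.$$

Apply Lemma 3.1 to $u=U/\|U\|_2$. ∎

### C.3 Proof of Theorem 3.1

**Step 1. The layer.** Let $J$ be the $4\times4$ all-ones matrix, and put $H=(J/2-I)^{\otimes m}$ and $x=p^{-1/2}\mathbf 1$. Then $H$ is orthogonal, its entries are $\pm p^{-1/2}$, and $Hx=H^\top x=x$. Each row $h_i$ therefore has $n_\pm=(p\pm\sqrt p)/2$ entries of the respective signs. Both numbers are even.

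Fix any $0<\varepsilon\le1/p$ and let $w_i$ be the normalization of $h_i-\varepsilon x$. Up to a factor $1+O(1/p)$, the matrix $W$ equals $H-\varepsilon\sqrt p\,xx^\top$. The claims about admissibility and singular values follow. Moreover, all $y_i$ are equal and positive, with $y_i=(2/\pi+o(1))p^{-1/2}$.

For $g\in\{\pm1\}^p$ we have $g^\top h_i\in2p^{-1/2}\mathbb Z$ and $|\varepsilon g^\top x|\le p^{-1/2}$. The perturbation thus only breaks ties, and

$$K(w_i,x)=K(h_i,x)-\mathbb P\{g^\top h_i=0\}+\mathbb P\{g^\top h_i=g^\top x=0\}.\tag{2}$$

Let $S_n$ be a sum of $n$ random signs, and let $T$ be an independent sum of $n_-$ signs. The pair $\sqrt p\,(g^\top h_i,g^\top x)$ has the law of $(S_{n_+}-T,\,S_{n_+}+T)$. By Stirling's formula, the two probabilities in (2) are $(\sqrt{2/\pi}+o(1))p^{-1/2}$ and $O(1/p)$.

**Step 2. The unperturbed correlation.** Put $\chi(a)=\mathbb E\operatorname{sign}(|a|-|T|)$ and $R(n)=\mathbb E\chi(S_n)$. Then $R(n_-)=0$ and $R(n_+)=K(h_i,x)$. For even $n$ and even $a\ge0$,

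$$\chi(a+2)-\chi(a)=\mathbb P\{|T|\in\{a,a+2\}\},$$

$$\mathbb P\{S_n=a\}-\mathbb P\{S_n=a+2\}=\frac{2a+2}{n+a+2}\,\mathbb P\{S_n=a\}.$$

Also, $R(n+2)-R(n)=\frac14\mathbb E[\chi(S_n+2)-2\chi(S_n)+\chi(S_n-2)]$. Summation by parts and symmetry give

$$R(n+2)-R(n)=\sum_{a\ge0}\mathbb P\{S_n=a\}\,\frac{a+1}{n+a+2}\,\mathbb P\{|T|\in\{a,a+2\}\}.$$

For $n_-\le n\le n_+$, the local limit theorem shows that the last probability is $n^{-1/2}\big(8(2\pi)^{-1/2}e^{-a^2/2n}+o(1)\big)$, uniformly in even $a\ge2$. It is $O(n^{-1/2})$ at $a=0$. The central limit theorem and uniform integrability of $S_n/\sqrt n$ then yield

$$n\big(R(n+2)-R(n)\big)\to\frac8{2\pi}\int_0^\infty ze^{-z^2}\,dz=\frac2\pi,$$

uniformly in this range of $n$. There are $\sqrt p/2$ increments and $n\sim p/2$, so $K(h_i,x)=(2/\pi+o(1))p^{-1/2}$.

By (2), $K(w_i,x)=(2/\pi-\sqrt{2/\pi}+o(1))p^{-1/2}$, with the same value for every $i$. The strong law of large numbers completes the proof. ∎

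## D Proof of Theorem 4.1

In this section constants depend only on $k$ and $\gamma$.

### D.1 Auxiliary Lemmas

**Lemma D.1 (Esseen; see [12, Chapter III]).** *A real random variable $X$ lies in any given interval of length $\delta$ with probability at most $C\delta\int_{|y|\le1/\delta}|\mathbb Ee^{iyX}|\,dy$.*

**Lemma D.2 (Brascamp–Lieb, in the form of Ball [5]).** *Let unit vectors $\theta_j\in\mathbb R^r$ and numbers $\lambda_j>0$ satisfy $\sum_j\lambda_j\theta_j\theta_j^\top=I_r$. For integrable $\psi_j:\mathbb R\to[0,\infty)$,*

$$\int_{\mathbb R^r}\prod_j\psi_j(\theta_j^\top\xi)^{\lambda_j}\,d\xi\le\prod_j\Big(\int_{\mathbb R}\psi_j\Big)^{\lambda_j}.$$

Put $f(y)=\mathbb Ee^{iyg_1}$, $h=1-|f|^2$ and $\omega=\pi/|z_1-z_0|$. Since $|z_j|\le\gamma^{-1/2}$, we have $c\le\omega\le C$ and $\|\alpha\|_\infty\le C$. Note that $h(y)=\mathbb E[1-\cos(y(g_1-g_2))]\le y^2$.

**Lemma D.3.**

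(a) *If $0<|y|\le\omega M$, then $h(y)\ge c\min\{y^2,|y|^{-2/d}\}$.*

(b) *If $0<\rho\le1$ and $R>0$, then*

$$\int_{-R}^Re^{-h(y)/(8\rho^2)}\,dy\le C\rho\big(1+R(\rho^d+M^{-1})\big).$$

*Proof.* Write $(z_1-z_0)y/2\pi=q+\theta$ with $q\in\mathbb Z$ and $|\theta|\le1/2$. Then $|q|\le|y|/\omega$. In the formula for $h$, keep only the terms with $g_2=z_0$, and use $1-\cos2\pi a\ge8\|a\|_{\mathbb T}^2$. This gives

$$h(y)\ge c\big(\theta^2+\|(q+\theta)\alpha\|_{\mathbb T}^2\big)\ge c\big(\theta^2+\|q\alpha\|_{\mathbb T}^2\big).\tag{3}$$

Part (a) follows from the first term if $q=0$, and from the Diophantine condition otherwise.

For (b), use (3) and integrate over $\theta$. The integral is at most

$$C\rho\sum_{|q|\le R/\omega}\exp\big(-c\|q\alpha\|_{\mathbb T}^2/\rho^2\big).$$

Split the integers into blocks of length $Q=\lfloor\min\{\rho^{-d},M\}\rfloor\ge1$. Within a block, the points $q\alpha$ modulo $\mathbb Z^d$ are $\gamma\rho$-separated. Hence at most $C(m+1)^d$ of them lie within distance $m\rho$ of zero, and each block contributes at most $C$. At most $C(1+R/Q)$ blocks occur, and $1/Q\le2(\rho^d+M^{-1})$. ∎

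### D.2 Proof of the Main Theorem

Put $a_j=(w_j,w_j')\in\mathbb R^2$, so that $\sum_ja_ja_j^\top=I_2$ and $|a_j|\le1$. We discard indices with $a_j=0$. Let $\tilde u,\tilde v\in\mathbb R^2$ be the coordinates of $u,v$ in the basis $w,w'$. Then $K(u,v)=\mathbb E\sigma(Y)$, where

$$Y=\sum_jg_ja_j,\qquad\sigma(x)=\operatorname{sign}(\tilde u^\top x)\operatorname{sign}(\tilde v^\top x).$$

The characteristic function $\Phi(\xi)=\prod_jf(a_j^\top\xi)$ of $Y$ satisfies $|\Phi|\le e^{-V/2}$, where $V(\xi)=\sum_jh(a_j^\top\xi)$. Set

$$\tau=2L_3,\qquad\delta=L_{k+1}+\frac\tau{\omega M}.$$

Jensen's inequality with weights $|a_j|^2/2$ gives $\tau^{k-1}\le CL_{k+1}\le C\delta$. We may assume $\tau,\delta\le1$, since the theorem is otherwise trivial. Within the disc $|\xi|\le1/\delta$, call $\xi$ *low* if $|\xi|\le1/\tau$ and *high* otherwise.

**Step 1. Integral and pointwise bounds for $V$.** Apply Lemma D.2 with $\rho_j=|a_j|$, $\theta_j=a_j/\rho_j$, $\lambda_j=\rho_j^2$ and

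$$\psi_j(y)=\exp\big(-h(\rho_jy)/(8\rho_j^2)\big)\,\mathbf 1\{|y|\le1/\delta\}.$$

Lemma D.3(b) gives $\int\psi_j\le C\big(1+\delta^{-1}(\rho_j^{k-1}+\rho_j/M)\big)$. By the arithmetic–geometric mean inequality with weights $\lambda_j/2$,

$$\int_{|\xi|\le1/\delta}e^{-V/8}\,d\xi\le C\left(1+\frac{L_{k+1}+L_3/M}\delta\right)^2\le C.\tag{4}$$

For a unit vector $e$, the same argument in dimension one, with $\rho_j=|a_j^\top e|\le|a_j|$, gives

$$\int_{|y|\le1/\delta}e^{-V(ye)/8}\,dy\le C.\tag{5}$$

The indices with $|a_j|>\tau$ have $\sum|a_j|^2\le L_3/\tau=1/2$. The remaining indices therefore satisfy $\sum(a_j^\top\xi)^2\ge|\xi|^2/2$. For these indices and $|\xi|\le1/\delta$, we also have $|a_j^\top\xi|\le\tau|\xi|\le\omega M$. Lemma D.3(a) yields

$$V(\xi)\ge c|\xi|^2\min\{1,(\tau|\xi|)^{-2-2/d}\}.\tag{6}$$

For high $\xi$ this reads $V\ge c(\tau^{k-1}|\xi|)^{-2/d}$, and therefore

$$|\xi|^{-1}e^{-V/8}\le C\tau^{k-1}V^{d/2}e^{-V/8}\le C\delta.\tag{7}$$

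**Step 2. Comparison of characteristic functions.** Put $f_0(y)=e^{-y^2/2}$, $\Phi_0(\xi)=e^{-|\xi|^2/2}$ and $E=\operatorname{Re}\Phi-\Phi_0$. Write $\partial^\nu$ for any partial derivative of order $\nu\le2$.

Consider a product $\Psi(\xi)=\prod_jf_j(a_j^\top\xi)$ in which each $f_j$ is $f$ or $f_0$, and at most two indices are omitted. Let $V_\Psi=\sum_j(1-|f_j(a_j^\top\xi)|^2)$, summed over the same indices.

The identity $f'(y)=i\mathbb E[g_1(e^{iyg_1}-f(y))]$ and Cauchy–Schwarz give $|f'|^2\le1-|f|^2$. Also $|f''|\le1$, and both bounds hold for $f_0$. Thus $\sum_j|a_j||f_j'(a_j^\top\xi)|\le\sqrt{2V_\Psi}$. Removing two more factors from $\Psi$ leaves a product of modulus at most $e^{1-V_\Psi/2}$. The product rule gives

$$|\partial^\nu\Psi|\le C(1+V_\Psi)e^{-V_\Psi/2}\le Ce^{-V_\Psi/4}.\tag{8}$$

Take $\Psi=\Phi$. Since $|\partial^\nu\Phi_0|\le Ce^{-|\xi|^2/4}$ and $V\le|\xi|^2$, we obtain

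$$|\partial^\nu E|\le Ce^{-V/4}\qquad\text{for all }\xi.\tag{9}$$

For low $\xi$, the proof of (6) gives $V_\Psi\ge c|\xi|^2-2$, because $1-f_0(y)^2\ge y^2/2$ on $[-1,1]$. Put $\eta=f-f_0$. Taylor's theorem and the definitions of $s,t$ give

$$|\eta^{(\nu)}(y)|\le C|y|^{s-\nu},\qquad|\operatorname{Re}\eta^{(\nu)}(y)|\le C|y|^{t-\nu}.$$

Telescoping twice,

$$\Phi-\Phi_0=\sum_j\eta(a_j^\top\xi)\prod_{m\ne j}f_0(a_m^\top\xi)+\sum_{l<j}\eta(a_l^\top\xi)\,\eta(a_j^\top\xi)\,\Psi_{lj}(\xi).\tag{10}$$

Here $\Psi_{lj}$ uses $f$ for the indices $m<l$, and $f_0$ for the indices $m>l$ with $m\ne j$. In the first sum, only $\operatorname{Re}\eta$ contributes to $E$. Differentiate (10), apply (8), and absorb surplus powers of $|\xi|$ into the exponential. The result is

$$|\partial^\nu E(\xi)|\le C(L_t+L_s^2)\,|\xi|^{3-\nu}e^{-c|\xi|^2}\qquad\text{for low }\xi.\tag{11}$$

**Step 3. Smoothing.** Fix a rotation-invariant random vector $Z\in\mathbb R^2$ whose characteristic function $\zeta$ is smooth and supported in the unit disc. A normalized self-convolution of a radial bump function is such a $\zeta$. The vector $Z$ has a rapidly decreasing density. Let $\epsilon$ be a random sign and $\Gamma\sim\mathcal N(0,I_2)$, with all variables independent.

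Since $\sigma$ is even, $K(u,v)=\mathbb E\sigma(\epsilon Y)$. Adding $\delta Z$ can change $\sigma$ only if $|e^\top Y|\le\delta|Z|$ for some $e\in\{\tilde u,\tilde v\}$. By Lemma D.1 and (5), this has probability at most $C\delta\,\mathbb E(1+|Z|)\le C\delta$.

Rotation invariance gives $\mathbb E\sigma(\Gamma+\delta Z)=\frac2\pi\arcsin(u^\top v)$. Hence

$$\operatorname{bias}(u,v)=\int_{\mathbb R^2}\sigma D+O(\delta),\tag{12}$$

where $D$ is the density of $\epsilon Y+\delta Z$ minus that of $\Gamma+\delta Z$. Its Fourier transform is $\widehat D(\xi)=E(\xi)\zeta(\delta\xi)$.

**Step 4. A flux estimate.** Define

$$\mu(\xi)=\frac{i\xi}{|\xi|^2}\,\widehat D(\xi),\qquad \mathcal F(x)=\frac1{(2\pi)^2}\int e^{-i\xi^\top x}\mu(\xi)\,d\xi.$$

Then $\operatorname{div}\mathcal F=D$. The function $\widehat D$ is smooth, even, and $O(|\xi|^3)$ at the origin, so it vanishes there to fourth order. Thus $\mu$ is $C^2$ with compact support.

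We have $|\partial^\nu(\xi/|\xi|^2)|\le C|\xi|^{-1-\nu}$ and $\delta\le1$. For low $\xi$, (11) therefore gives

$$|\partial^\nu\mu|\le C(L_t+L_s^2)e^{-c|\xi|^2}.$$

For high $\xi$ we have $|\xi|\ge1$, and (9) and (7) give

$$|\partial^\nu\mu|\le C|\xi|^{-1}e^{-V/4}\le C\delta e^{-V/8}.$$

Using (4) and integrating by parts twice, we conclude that

$$(1+|x|^2)\,|\mathcal F(x)|\le C(L_t+L_s^2+\delta).\tag{13}$$

The function $\sigma$ is constant on each of at most four sectors with vertex at the origin. Apply the divergence theorem to a sector truncated at radius $R$. By (13), the flux through the arc tends to zero as $R\to\infty$, and the flux through each ray is at most $C(L_t+L_s^2+\delta)$. Together with (12), this proves the first claim.

If the law is balanced, then $L_t\le L_{k+1}$. Cauchy–Schwarz also gives $L_s^2\le L_2L_{2s-2}\le2L_{k+1}$. ∎

## E Proof of Corollary 4.1

Both laws are centered. After normalization, their masses and their gaps $z_1-z_0$ are bounded below by absolute constants.

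If $m$ is the integer nearest to $q\varphi$, then

$$1\le|m^2-mq-q^2|=|m-q\varphi|\,|m+q/\varphi|\le3q\|q\varphi\|_{\mathbb T}.$$

For the first alphabet $\alpha=-1-3\varphi$, so $\|q\alpha\|_{\mathbb T}\ge1/(9q)$.

For the second, $\alpha=-1-3F_j/F_{j-1}$, and $|F_j/F_{j-1}-\varphi|\le F_{j-1}^{-2}$. Therefore

$$\|q\alpha\|_{\mathbb T}\ge\frac1{9q}-\frac{3q}{F_{j-1}^2}\ge\frac1{18q}\qquad\text{for }q\le F_{j-1}/8.$$

Apply Theorem 4.1 with $M=\infty$ and $M=F_{j-1}/8$, respectively. ∎

## F Proof of Proposition 4.1

**Step 1. Matching moments.** A law whose moments are Gaussian up to order $2\lfloor k/2\rfloor$ is balanced, because then $t\ge k+1$ and $s\ge k$.

Let $\Gamma\sim\mathcal N(0,1)$. For distinct nodes $z=(z_0,\dots,z_{k-1})$, give $z_j$ the weight $\mathbb E\ell_j(\Gamma)$, where $\ell_j$ is its Lagrange polynomial. These weights depend continuously on $z$ and reproduce the Gaussian moments up to order $k-1$. They reproduce order $k$ as well exactly when $\mathbb E\prod_j(\Gamma-z_j)=0$.

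At the roots of the monic Hermite polynomial $\mathrm{He}_k$, these are the Gauss quadrature weights, which are positive. For odd $k$, all nearby nodes therefore carry a balanced law.

For even $k\ge4$, start from the roots of $P=\mathrm{He}_k+\varepsilon\mathrm{He}_2$. Take $\varepsilon>0$ small enough that the roots are real and distinct and the weights are positive. Gaussian integration by parts gives

$$\mathbb EP(\Gamma)=0,\qquad\frac d{d\lambda}\mathbb EP(\lambda\Gamma)\Big|_{\lambda=1}=\mathbb EP''(\Gamma)=2\varepsilon\ne0.$$

By the implicit function theorem, for every nearby $z$ there is a $\lambda$ near $1$ such that $z/\lambda$ also reproduces order $k$.

In both cases we obtain a nonempty open set $\mathcal U$ of increasing $k$-tuples. After scaling, each tuple carries a normalized balanced law whose masses and gap $z_1-z_0$ are bounded below in terms of $k$.

**Step 2. Choosing the letters.** Badly approximable vectors exist in every dimension [15, Chapter II]. They are preserved by rational translations, so they are dense. Choose $z^*\in\mathcal U$ whose ratio vector satisfies $\|q\alpha^*\|_{\mathbb T}\ge\gamma_*q^{-1/d}$ for all $q\ge1$. This proves the first claim.

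For $Q>1$, Dirichlet's theorem gives an integer $1\le m\le Q$ and a vector $b\in\mathbb Z^d$ with $\|m\alpha^*-b\|_\infty\le Q^{-1/d}$. Necessarily $m\ge\gamma_*^dQ$. Hence

$$\|qb/m\|_{\mathbb T}\ge\gamma_*q^{-1/d}-qm^{-1}Q^{-1/d}\ge\tfrac12\gamma_*q^{-1/d}\qquad\text{for }q\le cQ.$$

Let $b_0$ be the integer nearest to $mz_0^*/(z_1^*-z_0^*)$, and take the letters

$$z=(b_0,\ b_0+m,\ b_0+b_1,\ \dots,\ b_0+b_d).$$

Their ratio vector is $b/m$, and $\|z\|_\infty\le CQ$. As $Q\to\infty$, the tuple $(z_1^*-z_0^*)z/m$ tends to $z^*$, so it eventually lies in $\mathcal U$. Taking $Q=M/C$ proves the second claim. ∎

## G Proof of Theorem 4.2

Sufficiency follows from Theorem 4.1 and the bound on $L_m$ in Appendix B. For necessity, assume $\Delta(g^{(p)})=O(p^{-(k-1)/2})$. Constants may now depend on the law.

**Step 1. The vector $\alpha$ is badly approximable.** Suppose it is not. Then for every small $\varepsilon>0$ there is a $q\ge1$ with $\|q\alpha\|_{\mathbb T}\le\varepsilon q^{-1/d}$. We can write

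$$z_j=z_0+\frac{z_1-z_0}q\,(m_j+e_j),\qquad m_j\in\mathbb Z,\quad|m_j|\le Cq,\quad|e_j|\le\varepsilon q^{-1/d}.$$

Take $p=4n$. Let $u$ and $v$ have disjoint supports, each with $n$ entries $(2n)^{-1/2}$ and $n$ entries $-(2n)^{-1/2}$. Then $X=g^\top u$ and $X'=g^\top v$ are independent, and

$$X=\frac{z_1-z_0}{q\sqrt{2n}}\,\big((I-I')+(R-R')\big),$$

where $(I,R)$ and $(I',R')$ are independent sums of $n$ i.i.d. copies of the random pair $(m_j,e_j)$.

By Chebyshev's inequality, with probability at least $1/2$,

$$|I-\mathbb EI|\le Cq\sqrt n\qquad\text{and}\qquad|R-\mathbb ER|\le2\varepsilon q^{-1/d}\sqrt n.$$

By Cauchy–Schwarz, with probability at least $c/(q\sqrt n)$ both copies satisfy these bounds and $I=I'$. On that event, $|X|\le\beta:=C\varepsilon q^{-1-1/d}$.

Let $u_\pm$ be the normalization of $u\pm2\beta v$. The pairs $(u_\pm,v)$ are admissible for small $\varepsilon$. For large $n$ we have $\mathbb P\{|X'|>1/2\}\ge1/2$, so

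$$K(u_+,v)-K(u_-,v)\ge2\,\mathbb P\{|X|<2\beta|X'|\}\ge\frac c{q\sqrt n}.$$

The corresponding arcsine terms differ by at most $C\beta$. Choose $n=\lceil(c'q^{1/d}/\varepsilon)^2\rceil$ with a small constant $c'$. Then $\Delta(g^{(4n)})\ge c/(q\sqrt n)$, and

$$n^{(k-1)/2}\Delta(g^{(4n)})\ge cn^{d/2}/q\ge c\varepsilon^{-d}.$$

Letting $\varepsilon\to0$ gives a contradiction.

**Step 2. The law is balanced.** Suppose instead that $r=\min\{t-2,\,2s-4\}<k-1$. By Step 1, Appendix D applies with $M=\infty$.

Take $p=2n$, and let $w,w'$ be the normalized indicators of the two halves of the coordinates. Every pair of unit vectors in their span, at an angle in $[\pi/3,2\pi/3]$, is admissible. We have $L_t+L_s^2=O(n^{-r/2})$ and $\delta=o(n^{-r/2})$.

For fixed $\xi$, all products of $f$ and $f_0$ in (10) tend to $\Phi_0(\xi)$, uniformly in the indices. Inserting the leading Taylor terms of $\eta$ and $\operatorname{Re}\eta$ gives

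$$n^{r/2}E(\xi)\to\widehat D_\infty(\xi):=\big[A(\xi_1^t+\xi_2^t)+B(\xi_1^s+\xi_2^s)^2\big]e^{-|\xi|^2/2}.$$

Here $A\ne0$ exactly when $t-2=r$, and $B\ne0$ exactly when $2s-4=r$. If $B\ne0$, then $s$ is odd, since an even $s$ would equal $t$ and give $t-2<2s-4$.

By the bounds in Step 4 of Appendix D.2, $n^{r/2}\mu$ converges in $L^1$: dominated convergence applies to low $\xi$, and high $\xi$ contribute $O(n^{r/2}\delta)$. Thus $n^{r/2}\mathcal F$ converges pointwise. By (13), its fluxes through rays converge as well. From (12),

$$n^{r/2}\operatorname{bias}(u,v)\to\int\sigma D_\infty.$$

Our assumption forces this limit to be zero for each of the admissible pairs above.

The angular marginal $\int_0^\infty D_\infty(\rho\cos\theta,\rho\sin\theta)\,\rho\,d\rho$ is continuous and $\pi$-periodic, with total mass zero. We have shown that it integrates to zero over every interval with length in $[\pi/3,2\pi/3]$. Differentiating in an endpoint shows that it vanishes identically. Consequently, for unit vectors $e,e'$,

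$$0=\int D_\infty(x)\log\frac{|e'^\top x|}{|e^\top x|}\,dx=\int_0^\infty\big(\widehat D_\infty(\rho e)-\widehat D_\infty(\rho e')\big)\frac{d\rho}\rho.$$

The second equality follows by dominated convergence, because $\int_0^R(\cos\rho a-\cos\rho b)\,d\rho/\rho$ tends to $\log|b/a|$ and is bounded in modulus by $2\big|\log|b/a|\big|$.

It follows that

$$A'(\cos^t\theta+\sin^t\theta)+B'(\cos^s\theta+\sin^s\theta)^2$$

is constant in $\theta$, where $A',B'$ are positive multiples of $A,B$. Comparing $\theta=\pi/4$ with $\theta=-\pi/4$ gives $B=0$. Comparing $\theta=0$ with $\theta=\pi/4$ then gives $A=0$. This contradicts the definition of $r$. ∎

## H Proof of Proposition 4.2

Each $\tilde y_i/N$ is an average of $N$ independent variables in $[-1,1]$ with mean $K(w_i,x)$. Hoeffding's inequality and a union bound give, with probability at least $1-e^{-\kappa}$,

$$\max_i|\tilde y_i/N-y_i|\le\sqrt{2(\kappa+\log2n)/N}+\Delta(g).$$

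This implies the norm bound, which a ReLU preserves because it is $1$-Lipschitz. Under the additional hypotheses, the right side is less than $2\ell/\pi\le\min_i|y_i|$, so all signs agree. ∎
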